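# Sharp Bounds on Segregation Indices: A Short Proof by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

When segregation is measured on units of size $K$, a binomial mixture model reveals only the first $K$ moments of the probability of belonging to the minority group. D'Haultfœuille and Rathelot showed that, for an index that is linear and weakly continuous in the distribution of this probability, the sharp bounds can be computed from distributions with at most $K+1$ support points. We give a short proof of this theorem under the same assumptions. Among the optimal distributions, we take one with the largest moment of order $K+1$. Reweighting it by a regression residual shows that it is carried by the roots of a polynomial of degree $K+1$. The proof needs only the compactness of the set of distributions on $[0,1]$ and an orthogonal projection in finite dimension. It also gives the upper bound of convex, upper semicontinuous indices and the lower bound of concave, lower semicontinuous ones.

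**JEL Classification:** C14, C61 and J71.

**Keywords:** segregation, partial identification, moment problem, orthogonal polynomials.

## 1 Introduction

A firm with a handful of employees says little about the probability $p$ with which it hires from a minority group. Even with data on many firms of size $K$, only $K$ moments of $p$ can be recovered, so a segregation index can in general only be bounded. The bounds solve an optimization problem over an infinite-dimensional set of distributions. The main identification result of D'Haultfœuille & Rathelot (2013), their Theorem 2.1, makes this problem tractable: if the index is linear and weakly continuous, it is enough to search over distributions with at most $K+1$ support points. Their estimators are built on this reduction.

Results of this kind are classical, and two lines of proof are standard. The first shows that optimization can be restricted to extreme points, and then that extreme points are discrete. D'Haultfœuille & Rathelot (2013) use the Krein–Milman theorem for the first task and a theorem of Douglas (1964) for the second; see also Karr (1983) and Winkler (1988). The second task has since been simplified by Pinelis (2016), Henrion et al. (2026) and Bauch et al. (2026). The other line of proof writes the index as an integral and applies finite-dimensional convex geometry, through the theorems of Carathéodory and Richter (1957); see Bayer & Teichmann (2006).

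In this paper, we prove the theorem without extreme points, separating hyperplanes or an integral representation of the index. We break ties among optimal distributions with the first unidentified moment, $E(p^{K+1})$. We then perturb the selected distribution by the residual $r(p)$ of the regression of $p^{K+1}$ on $1,p,\dots,p^K$. The perturbation preserves the identified moments and optimality, and raises the tie-breaking moment by a positive multiple of $E[r(p)^2]$. The residual must therefore vanish almost surely, and it has at most $K+1$ roots.

The ingredients are not new. Two-sided reweighting by a function orthogonal to the constraints underlies Douglas (1964) and Theorem 1 of Pinelis (2016). Successive maximization is a standard way to produce extreme points. Optimizing the next moment, subject to the moment constraints alone, yields the classical principal representations (Karlin & Shapley, 1953, Krein & Nudel'man, 1977) and Gauss quadrature (Ryu & Boyd, 2015). The residual $r$ is a monic orthogonal polynomial. Our contribution is to combine them so that a single polynomial both supplies the perturbation and counts the support points. We have not found this argument in the literature.

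Section two states the theorem, explains the argument and compares it with earlier ones. Section three concludes. The complete proofs are in the appendix.

## 2 Identification

### 2.1 The setting

Each unit has an unobserved probability $p\in[0,1]$, with cumulative distribution function (cdf) $F_p$, and we let $m_{0j}=E(p^j)$. We denote by $\mathcal D$ the set of cdfs of distributions on $[0,1]$, endowed with weak convergence, and we identify a cdf with its distribution. The index $\theta_0$ satisfies the assumption of D'Haultfœuille & Rathelot (2013), which we restate.

**Assumption 2.1** *We have $\theta_0=g(F_p,m_{01})$ for a real-valued function $g$ such that:*

*(i) $g(tF+(1-t)G,m_{01})=t\,g(F,m_{01})+(1-t)\,g(G,m_{01})$ for all $F,G\in\mathcal D$ and $t\in[0,1]$;*

*(ii) $g(F_n,m_n)\to g(F,m_{01})$ whenever $F_n\to F$ weakly and $m_n\to m_{01}$.*

For $0<m_{01}<1$, the Duncan and Theil indices are examples. We use (ii) only with $m_n=m_{01}$.

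### 2.2 Identification with a fixed unit size

Fix an integer $K\ge1$. Given $p$, the number $X$ of minority members in a unit is binomial $B(K,p)$. The distribution of $X$ is a function of $m_0=(m_{01},\dots,m_{0K})'$. It also determines $m_0$, since $E\binom Xj=\binom Kj m_{0j}$. The distributions of $p$ that are compatible with the data thus form the set

$$\mathcal P_{m_0}=\Big\{F\in\mathcal D:\ \int u^j\,dF(u)=m_{0j},\ \ j=1,\dots,K\Big\},$$

which contains $F_p$. The sharp bounds on $\theta_0$ are

$$\underline\theta_0=\inf_{F\in\mathcal P_{m_0}}g(F,m_{01}),\qquad \overline\theta_0=\sup_{F\in\mathcal P_{m_0}}g(F,m_{01}).$$

Let $\mathcal P^{\ell}_{m_0}$ collect the elements of $\mathcal P_{m_0}$ with at most $\ell$ support points, and let $\underline\theta_{0,\ell}$ and $\overline\theta_{0,\ell}$ be the infimum and supremum of $g(\cdot,m_{01})$ over this smaller set.

**Theorem 2.1** (D'Haultfœuille & Rathelot, 2013) *Under Assumption 2.1, $\underline\theta_{0,K+1}=\underline\theta_0$ and $\overline\theta_{0,K+1}=\overline\theta_0$. Moreover, each bound is attained by an element of $\mathcal P^{K+1}_{m_0}$.*

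The proof rests on the two basic properties of a least squares residual. First, it is orthogonal to the regressors. Multiplying an optimal distribution by $1\pm\varepsilon r$, for $\varepsilon$ small, therefore gives two distributions with the same first $K$ moments. Their average is optimal, so both are optimal. Second, its inner product with the dependent variable equals its squared norm. One of the two distributions therefore has a strictly larger moment of order $K+1$, unless $r(p)=0$ almost surely. The argument is the same whether $m_0$ is in the interior or on the boundary of the moment space.

Only half of the linearity condition is used for each bound, and likewise for continuity. This gives the following statement.

**Proposition 2.2** *Let $\gamma:\mathcal D\to\mathbb R$. If $\gamma$ is convex and upper semicontinuous, it attains its maximum over $\mathcal P_{m_0}$ at an element of $\mathcal P^{K+1}_{m_0}$. If $\gamma$ is concave and lower semicontinuous, the same holds for its minimum.*

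This is also known, as a consequence of Bauer's maximum principle. It covers the remark of D'Haultfœuille & Rathelot (2013) on the lower bound of the Gini index, which is concave and weakly continuous.

Their published article (2017) considers indices of the form $\nu\big(\int h(u,m_{01})\,dF_p(u),m_{01}\big)$. If $h(\cdot,m_{01})$ is continuous on $[0,1]$ and $\nu(\cdot,m_{01})$ is monotone, applying Theorem 2.1 to the integral shows that both bounds of such an index are attained in $\mathcal P^{K+1}_{m_0}$.

### 2.3 Identification with a random unit size

Suppose that $K$ takes finitely many values, and let $F_p^k$ be the cdf of $p$ given $K=k$. Under Assumption 2.1,

$$\theta_0=\sum_k\Pr(K=k)\,g(F_p^k,m_{01}).$$

The data identify the first $k$ moments of each $F_p^k$, and hence the overall mean $m_{01}$. If no restriction links the different $F_p^k$, the terms of the sum can be optimized separately. Proposition 2.2 applies to each of them with $\gamma=g(\cdot,m_{01})$, whether or not $m_{01}$ is the mean of $F_p^k$. Each bound is therefore attained with at most $k+1$ support points for units of size $k$.

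### 2.4 Comparison with other approaches

The shortest complete proof that we can assemble from earlier work follows the extreme point approach, with the elementary argument of Pinelis (2016) in place of Douglas's theorem. It has four steps.

1. The maximizers form a nonempty compact set.
2. This set contains an extreme point of $\mathcal P_{m_0}$. This is usually obtained from the Krein–Milman theorem, as in Pinelis (2016, Proposition 6) or Zimmerman (2026). On $[0,1]$, one may instead maximize $\sum_{j\ge1}2^{-j}\big(\int u^jdF\big)^2$ over the maximizers. Its strict convexity rests on the fact that the full moment sequence determines $F$.
3. If this extreme point had $K+2$ or more support points, there would be $K+2$ disjoint sets of positive mass. The integrals of $(1,u,\dots,u^K)$ over these sets would be linearly dependent.
4. Reweighting by the corresponding step function would contradict extremality.

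Our proof keeps step 1 and the two-sided reweighting. It replaces the search for an extreme point by the maximization of one moment. It needs no partition, since the support points are counted as roots of $r$. One moment suffices because the perturbation is not an arbitrary function orthogonal to the constraints: it is chosen to raise that moment.

The finite-dimensional approach is short only if its main tool is taken for granted. One first shows that $g(\cdot,m_{01})$ is the integral of a continuous function $h$. Richter's theorem then matches the integrals of $1,u,\dots,u^K$ and $h$ with $K+2$ points, and a further argument removes one of them. The proof of Richter's theorem uses supporting hyperplanes, a reduction of the dimension and Carathéodory's theorem (Bayer & Teichmann, 2006). None of these steps appears in our proof.

Both earlier approaches extend to general moment functions on general spaces. Ours uses the fact that the constraints are consecutive power moments on a compact interval, which is the setting of Theorem 2.1.

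## 3 Conclusion

For linear and weakly continuous indices, the reduction to $K+1$ support points follows from one tie-breaking rule and one regression. The proof also locates the support: an optimal distribution with the largest moment of order $K+1$ is carried by the roots of its own regression residual.

We have dealt only with identification, and not with the results of D'Haultfœuille & Rathelot (2013) on inference. The argument also says nothing about the upper bound of a concave nonlinear index such as the Gini, since the two reweighted distributions need not then remain optimal.

## A Proofs

The only result we cite is Helly's selection theorem: every sequence in $\mathcal D$ has a subsequence that converges weakly to an element of $\mathcal D$ (see, e.g., Billingsley, 1995, Section 25). Moments are weakly continuous on $\mathcal D$, so the nonempty set $\mathcal P_{m_0}$ is closed, hence compact.

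### Proof of Theorem 2.1

Write $\gamma=g(\cdot,m_{01})$. By continuity, the maximizers of $\gamma$ over $\mathcal P_{m_0}$ form a nonempty compact set. Among them, choose $F$ with the largest value of $\int u^{K+1}dF$.

Project $u^{K+1}$ orthogonally, in $L^2(F)$, on the span of $1,u,\dots,u^K$. Let $q$ be any polynomial of degree at most $K$ representing the projection, and set $r(u)=u^{K+1}-q(u)$. Then

$$\int u^j\,r\,dF=0\quad(j=0,\dots,K),\qquad\text{and so}\qquad \int u^{K+1}r\,dF=\int r^2\,dF. \tag{A.1}$$

Take $\varepsilon>0$ with $\varepsilon|r|\le1$ on $[0,1]$, and define $dF_\pm=(1\pm\varepsilon r)\,dF$. These measures are nonnegative. By (A.1), they have mass one and the same first $K$ moments as $F$, so they belong to $\mathcal P_{m_0}$. Hence $\gamma(F_\pm)\le\overline\theta_0$. As $F=\frac12(F_++F_-)$, we also have

$$\overline\theta_0=\gamma(F)=\tfrac12\gamma(F_+)+\tfrac12\gamma(F_-). \tag{A.2}$$

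Thus $F_+$ is a maximizer too. The choice of $F$ and (A.1) now give

$$0\ \ge\ \int u^{K+1}dF_+-\int u^{K+1}dF\ =\ \varepsilon\int r^2\,dF .$$

Therefore $r=0$ $F$-almost surely. As a monic polynomial of degree $K+1$, $r$ has at most $K+1$ roots. So $F\in\mathcal P^{K+1}_{m_0}$, and $\overline\theta_0=\gamma(F)\le\overline\theta_{0,K+1}\le\overline\theta_0$. Replacing $\gamma$ by $-\gamma$ gives the lower bound. $\square$

### Proof of Proposition 2.2

Let $\gamma$ be convex and upper semicontinuous, and let $\overline\theta_0$ now denote its supremum over $\mathcal P_{m_0}$. By upper semicontinuity, the maximizers still form a nonempty compact set. By convexity, (A.2) holds with its last equality replaced by $\le$. Together with $\gamma(F_\pm)\le\overline\theta_0$, this still forces $\gamma(F_+)=\overline\theta_0$. The rest of the preceding proof is unchanged. The concave case follows by considering $-\gamma$. $\square$
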